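# Safe Stabilization of Linear Systems with Two Unsafe Balls is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a control Lyapunov function and several control barrier functions can be merged into a certificate of safe stabilization by a systematic procedure. We study controllable linear systems with one unconstrained input and at least two states. With one unsafe ball, safe stabilization is always possible. With two fixed disjoint balls, we prove that deciding whether it is possible is PSPACE-hard, for rational system matrices of arbitrary dimension written in binary. The same holds for the existence of a nonsmooth control Lyapunov barrier function, with decrease understood along trajectories. Hardness persists when the zero input is safe and each ball has a valid quadratic barrier function. We also prove, without any complexity assumption, that in dimension seven every sound certificate template definable in an o-minimal structure misses some safely stabilizable system. This covers all max–min combinations of boundedly many polynomials of bounded degree.

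## I. Introduction

Safe stabilization asks a controller to bring the state to an equilibrium without entering an unsafe set. Each half of the task has a standard certificate: a control Lyapunov function (CLF) for convergence [2] and a control barrier function (CBF) for safety [3]. The difficulty lies in combining them.

A smooth combination was proposed in [4], but a bounded unsafe set rules it out [5]. This led to nonsmooth certificates [6] and to hybrid avoidance controllers for linear systems [8]. Lan, van Henten, Groot Koerkamp and Sun [1] construct a nonsmooth control Lyapunov barrier function (NCLBF) as the maximum of $\|x\|^2$ and one quadratic barrier per unsafe ball. They treat one ball first and then repeat the construction for several disjoint balls. They name Boolean state constraints, of the kind studied in [7], as the next step.

The broader aim is a design method that finds a certificate whenever safe stabilization is possible. Converse theorems [9], [10] show that certificates exist under suitable hypotheses, and [11] builds them from CLF–CBF pairs. Separate certificates are known not to guarantee a strictly compatible smooth pair [9]. These results leave open whether an efficient and complete method exists once nonsmooth functions are allowed, even for linear systems and balls.

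Known hardness results draw on other sources of difficulty. These include complicated geometry in motion planning [12], nonlinear dynamics [13], and restricted controller structure in output feedback [14], [15]. The closest results concern linear systems. Nonnegativity of an impulse response is NP-hard to decide [16], and a Skolem-type problem reduces to set reachability with one saturated input [17]. Like [17], we encode a problem in an impulse response. Here, however, the input is unconstrained, the whole state is available, and the unsafe set is fixed.

This paper shows that two balls already stand in the way of such a method. The contributions are as follows:

- For controllable single-input linear systems and the two balls $\|x\mp4e_1\|\le3$, deciding safe stabilizability is PSPACE-hard (Theorem IV.1). The hard systems have a quadratic CLF, both quadratic barriers of [1] are valid CBFs, and the zero input is safe. Either ball alone can always be avoided (Theorem III.1).
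- For the same balls in $\mathbb R^7$, no o-minimal template of certificates is both sound and complete (Theorem V.1). The argument follows the idea of algebraic unsolvability due to Arnold [18] and used by Kozyakin [19]. Related lower bounds for switched systems appear in [20].

The hard systems have exponentially separated time scales and exponentially small margins, so the first result concerns the exact worst-case problem. Their CLF is not $\|x\|^2$. They therefore satisfy the barrier inequalities of [1, Assumption IV.1], but not that assumption as a whole.

Section II states the problem, Section III treats one unsafe ball, and Section IV proves the main theorem. Section V gives two examples, the second of which yields the result on templates. Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector, and $s_\pm=\max(\pm s,0)$. For a kernel $g$ on $[0,\infty)$ and a bounded signal $\omega$, we write $(g*\omega)(t)=\int_0^\infty g(s)\omega(t-s)\,ds$. Signals are defined on $(-\infty,0]$ unless stated otherwise. The class $\mathcal{KL}$ has its usual meaning.

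## II. Problem description and preliminaries

Consider the controllable system
$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\quad n\ge2,\tag{1}$$
with a scalar, locally integrable input. The unsafe set $\mathcal O$ is a finite union of disjoint closed balls with $0\notin\mathcal O$, and $\Omega=\mathbb R^n\setminus\mathcal O$. A trajectory is *safe* if it stays in $\Omega$. A state is *recoverable* if some safe trajectory from it converges to $0$.

**Definition II.1.** System (1) is *safely stabilizable* if there is $\beta\in\mathcal{KL}$ such that, from every $x(0)\in\Omega$, some safe trajectory satisfies $\|x(t)\|\le\beta(\|x(0)\|,t)$ for all $t\ge0$.

No structure is imposed on the controller. A negative answer therefore excludes every feedback law, including discontinuous laws and laws with memory.

**Definition II.2.** A locally Lipschitz, positive definite function $V:\Omega\to\mathbb R_{\ge0}$ with compact sublevel sets is an *NCLBF* if, from every state in $\Omega$, some safe trajectory makes $V(x(t))+\int_0^t\|x(s)\|^2ds$ nonincreasing.

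This differs from [1] in two ways. The function grows without bound at $\partial\mathcal O$, and decrease is required along a trajectory. In [1], decrease is required for every generalized gradient. For the maximum used there, that condition fails at the point behind a ball where the two active gradients are opposite.

For $x,x'\in\Omega$, write $x\rightsquigarrow x'$ if safe trajectories from $x$ come arbitrarily close to $x'$. We use three elementary facts.

- **(F1)** The relation is transitive, since $\Omega$ is open and trajectories depend continuously on their initial states.
- **(F2)** The ends of a segment in $\Omega$ parallel to $b$ are related in both directions. It suffices to apply a large input for a short time.
- **(F3)** If $x^*\in\Omega$ and $Ax^*=0$, controllability joins any two states near $x^*$ by a safe trajectory. Hence all points of a segment of such equilibria in $\Omega$ are related, and $x$ is recoverable exactly when $x\rightsquigarrow0$.

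**Lemma II.1.** *The following are equivalent: 1) every state in $\Omega$ is recoverable; 2) an NCLBF exists; 3) system (1) is safely stabilizable.*

*Proof.* Clearly 3) implies 1).

Assume 1). Put $\Lambda(x)=1+1/\operatorname{dist}(x,\mathcal O)$, and let $V(x)$ be the infimum of $\int_0^\infty\Lambda(x)(\|x\|^2+u^2)\,dt$ over safe trajectories from $x$. It is finite, because we can approximate a recovering input by a bounded one and finish with (F3).

Outside a small ball about $0$, the derivative of $\log[\Lambda(x)(1+\|x\|)]$ is bounded in modulus by a constant times the integrand. A trajectory of finite cost visits that ball at arbitrarily late times. Trajectories of bounded cost therefore stay in a compact subset of $\Omega$. Weak compactness in $L^2$ shows that the infimum is attained. Thus $V$ is positive definite, and the principle of optimality gives the decrease.

For $x'$ near $x$, add to an optimal input the minimum-energy input that steers $x'-x$ to $0$ in unit time. The trajectory stays safe and its cost changes by $O(\|x'-x\|)$. This makes $V$ locally bounded, and then locally Lipschitz. Its sublevel sets are therefore compact, and 2) holds.

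Assume 2). The trajectories of Definition II.2 give stability, and boundedness and convergence uniformly on compact subsets of $\Omega$. It remains to treat states close to $\mathcal O$. Since the balls are disjoint, every state in $\Omega$ lies on a segment in $\Omega$ of a fixed length parallel to $b$. A sphere contains no segment, so by compactness each such segment has a point whose distance from $\mathcal O$ is at least a fixed positive number. States close to $\mathcal O$ are first moved near that point by (F2). The bounds are then uniform on bounded sets, which gives 3). ∎

## III. Safe stabilization for a single unsafe set

Call $x\in\Omega$ *exposed* if one of the half-lines $x\pm\mathbb R_{\ge0}b$ lies in $\Omega$, and *blocked* otherwise. A blocked state lies between two different balls on its line $x+\mathbb Rb$. In particular, it lies in the convex hull of $\mathcal O$.

**Lemma III.1.** *If $x$ and $x'$ are exposed, then $x\rightsquigarrow x'$.*

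*Proof.* Use coordinates $(y,z)$ in which $b$ is the last unit vector. Then $\dot y=A_0y+b_0z$, with $(A_0,b_0)$ controllable of dimension $d=n-1$. As in the Goh transformation [21], regard $z$ as the input. By (F1) and (F2), it may jump along segments in $\Omega$.

Choose $h>0$ with $b_h=\int_0^he^{A_0t}b_0\,dt\ne0$, and put $M=e^{A_0h}$. Let $\mathcal L$ be the space of sequences $(\bar z_1,\dots,\bar z_{2d+2})$ for which
$$\bar y_0=0,\qquad \bar y_j=M\bar y_{j-1}+b_h\bar z_j$$
gives $\bar y_{2d+2}=0$. By the Cayley–Hamilton theorem, the $d+1$ coefficients of the characteristic polynomial of $M$, placed in any consecutive positions, form an element of $\mathcal L$.

The first and last coefficients are nonzero. So are the states just after the first and just before the last. Hence none of the maps $\bar z\mapsto\bar z_j$, and none of the maps $\bar z\mapsto\bar y_j$ with $0<j<2d+2$, vanishes identically on $\mathcal L$. The two extreme placements have disjoint supports, so $\bar z_1$ and $\bar z_{2d+2}$ can be prescribed independently.

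We can therefore choose $\bar z\in\mathcal L$ with all these quantities nonzero, and with first and last signs matching the safe half-lines of $x$ and $x'$. View $\bar z$ as a step function with step $h$. Let $\tilde z$ be a smooth signal that steers the $y$-component of $x$ to that of $x'$ in the same time.

Apply $z=\lambda\bar z+\tilde z$ with $\lambda$ large. Between jumps, $|z|$ is too large for the state to meet $\mathcal O$. At the interior jumps, $\|y\|$ is too large. The initial and final jumps follow the safe half-lines. ∎

**Theorem III.1.** *If $\mathcal O$ is a single ball, then system (1) is safely stabilizable and has an NCLBF.*

*Proof.* Every state in $\Omega$, including $0$, is exposed. Apply Lemmas III.1 and II.1. ∎

## IV. Handling two unsafe sets

From now on the unsafe set is
$$\mathcal O=\mathcal O_+\cup\mathcal O_-,\qquad \mathcal O_\pm=\{x:\|x\mp c\|\le3\},\qquad c=4e_1.\tag{2}$$

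**Assumption IV.1.** The pair $(A,b)$ is controllable, $e_1^\top b\ne0$, and $A=\operatorname{diag}(0,A')$ with $A'+A'^\top\succ0$.

Under this assumption each half of the task is easy. Controllability provides a quadratic CLF. The barriers $B_\pm(x)=\eta_2-\eta_1\|x\mp c\|^2$ of [1], with $\eta_1>0$, satisfy $\nabla B_\pm\cdot Ax\le0$ everywhere, so the zero input is safe. Away from the centres, this inequality is strict wherever $\nabla B_\pm\cdot b=0$.

**Theorem IV.1.** *For every language in PSPACE, there is a polynomial-time algorithm that maps each word to a rational pair $(A,b)$ satisfying Assumption IV.1, with the following properties for the unsafe set (2).*

1. *If the word is in the language, then system (1) is safely stabilizable and has an NCLBF.*
2. *Otherwise, no state outside the convex hull of $\mathcal O$ is recoverable.*

*Hence it is PSPACE-hard to decide safe stabilizability, the existence of an NCLBF, or the recoverability of the single state $8e_1$.*

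In particular, if all safely stabilizable systems of this kind had sound certificates of polynomial size that can be checked in polynomial time, then NP would equal PSPACE.

The proof runs time backwards and asks whether the state can leave the gap between the balls. In the gap, the first coordinate acts as a bounded input to a linear filter. Because the balls are curved, the bound relaxes by a quadratic function of the filter state. We design the filter so that the best use of this relaxation is a train of short pulses, each either absent or of one particular size. These pulses are the bits of a computation.

### A. Reduction to a Scalar Signal

We use systems of the form
$$A=\operatorname{diag}(0,-F,\kappa),\qquad b=(1,-a,\tau),\qquad \tau>0,\tag{3}$$
where $a$ is a vector and $F+F^\top\prec0$. Define
$$g(t)=-Fe^{Ft}a,\qquad \delta=\frac{25-16\|b\|^2}{10}.$$
Note that $\int_0^\infty g=a$.

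**Proposition IV.1.** *There are absolute constants $\sigma_0,C>0$ with the following property. Let (3) satisfy Assumption IV.1 and*
$$\|g(0)\|+\int_0^\infty(\|g\|+\|\dot g\|)\le\sigma\le\sigma_0,\qquad 0\le\delta\le\sigma^2,\qquad \kappa\ge\sigma^{-2}.$$
*For a signal $\omega$, write $X=g*\omega$.*

1. *If some exposed state is recoverable, then there is a continuous $\omega$ with*
$$|\omega|\le2+C\sigma^2,\qquad 6\omega_-\le(1+C\sigma^2)\|X\|^2+C/\kappa,$$
$$\tfrac13\|X(0)\|^2-a^\top X(0)\ge\delta-C/\kappa.$$
2. *Every state in $\Omega$ is recoverable if there is a Lipschitz $\omega$, equal to $1/\kappa$ on $[-1,0]$ and near $-\infty$, with*
$$|\omega|<2,\qquad 6\omega>-(1-C\sigma^2)\|X\|^2,\qquad -a^\top X(0)\ge\delta+C/\kappa.$$

*Proof.* All implied constants in this proof are absolute. The function
$$E(x)=\tfrac1{10}\left[\|b\|^2(\|x+c\|^2-9)-(b^\top(x+c))^2\right]$$
is constant on each line $x+\mathbb Rb$. It is positive when the line misses $\mathcal O_-$, and zero when the line is tangent to it.

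For $|\omega|\le8$ and $\|X\|\le8\sigma$, put $y(\omega,X)=(1-\omega,\ a\omega-X,\ 0)$. Expanding gives
$$\|y(\omega,X)-c\|^2-9=\omega\,(6+\omega+O(\sigma^2))+\|X\|^2,\tag{4}$$
$$E(y(\omega,X))=\tfrac9{160}\,\omega(\omega-10)+O(\sigma^2),\tag{5}$$
$$0\le E(y(0,X))+\delta+a^\top X\le\tfrac5{32}\|X\|^2.\tag{6}$$
The middle expression in (6) equals $(\|b\|^2\|X\|^2-(a^\top X)^2)/10$. The error in (5) has $\omega$-derivative $O(\sigma^2)$, so $\partial_\omega E\in(-1,0)$ for $|\omega|\le3$.

Let $x=(p,\zeta,v)$ be a bounded solution of the reversed system $\dot x=-Ax+bu$ on $(-\infty,0]$, and set $w=p-v/\tau$. Eliminating $u$ gives
$$\zeta+ap=g*p,\qquad \dot w=\kappa(p-w).\tag{7}$$
Conversely, every bounded Lipschitz signal $p$ defines such a solution.

*1) Necessity.* The line through $0$ has squared distance $16-16/\|b\|^2<9$ from both centres. Thus $0$ is interior to the set of blocked states, which is closed in $\Omega$.

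Take a safe trajectory from an exposed state that converges to $0$. Consider the last time at which it is not in the interior of the blocked set. At that time it is blocked and its line is tangent to a ball. By the symmetry $x\mapsto-x$, we may assume that this ball is $\mathcal O_-$. Reversing the remaining trajectory gives a solution of (7) that is always blocked and has $E(x(0))=0$.

Blocked states have $|p|\le7$, so $|w|\le7$. Put $\omega=1-w$ and $X'=a-g*p$. Then
$$y:=y(\omega,X')=x-(p-w)b$$
lies on the line of $x$. That line meets $\mathcal O_-$, so (5) gives $\omega\ge-O(\sigma^2)$. By symmetry, $\omega\le2+O(\sigma^2)$. Since $p=w+\dot w/\kappa$, integration by parts gives $X'=X+O(\sigma/\kappa)$. Also $\dot X'=O(\sigma)$.

Let $\rho=9-\|y-c\|^2$. Then
$$\dot\rho=(6+2\omega+O(\sigma^2))\,\dot w+O(\sigma^2).$$
If $\rho>0$, then $y$ lies in $\mathcal O_+$ at depth at least $\rho/6$. The first coordinate increases along $b$, so the blocked state $x$ precedes $\mathcal O_+$ on its line. As $\|b\|\le5/4$, it follows that $p-w\le-\rho/8$.

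Therefore $\dot\rho\le1-\kappa\rho/2$ whenever $\rho>0$. Since $\rho$ is bounded on $(-\infty,0]$, this forces $\rho\le2/\kappa$. Equation (4) now gives the bound on $\omega_-$.

Finally, at time $0$,
$$0=E(y(\omega,X'))\le E(y(0,X'))+\omega_-.$$
The last claim follows from (6) and $\frac5{32}+\frac16<\frac13$.

*2) Sufficiency.* Take $p=1-\omega$ in (7). The resulting state agrees with $y(\omega,X)$ except in its last coordinate. It avoids $\mathcal O_-$ because $p>-1$, and it avoids $\mathcal O_+$ by (4). Near $-\infty$ it equals the equilibrium $(1-1/\kappa)e_1$, which is recoverable by (F3). Hence $x(0)$ is recoverable.

Since $p$ is constant on $[-1,0]$, we have $v(0)=O(e^{-\kappa})$. By (6),
$$E(x(0))\ge-\delta-a^\top X(0)-O(1/\kappa)>0.$$
Thus $x(0)$ is exposed, and Lemma III.1 makes every exposed state recoverable.

A blocked state on the axis $\mathbb Re_1$ lies strictly between $-e_1$ and $e_1$, so it is recoverable by (F3). From any other blocked state, the zero input gives a safe, unbounded trajectory, which reaches an exposed state. ∎

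### B. Construction of the Filter

We combine a bank of oscillators with short memory and a bank with long memory:
$$g_1(t)=e^{-t}(\alpha_0,\ \alpha_1\cos\lambda_1t,\ \alpha_1\sin\lambda_1t,\ \dots),$$
$$g_2(t)=\theta^2e^{-\theta^2t}(1,\ \cos\lambda_1't,\ \sin\lambda_1't,\ \dots).$$
All $\alpha_i$ are positive, and the frequencies within each bank are positive and distinct. The first entry of $g_2$ may be omitted. For a vector $\phi$, let $\chi=\phi^\top g_2$. We have
$$g_1(s)^\top g_1(s')=e^{-s-s'}P(s-s'),\qquad P(t)=\alpha_0^2+\sum_{i\ge1}\alpha_i^2\cos\lambda_it.$$

Fix a threshold $\Delta>0$. Let $\Gamma\ge2$ bound the dimensions, the frequencies, $\|\phi\|$ and $\Delta$, and suppose that
$$\Gamma^{-1}\sin^2t-\Gamma\theta\le P(t)\le2.\tag{8}$$
From here on, constants in $O(\cdot)$ are bounded by fixed powers of $\Gamma$, and $0<\theta\le\Gamma^{-c_0}$ for a sufficiently large absolute constant $c_0$. Averaging (8) gives $1/\alpha_0=O(1)$.

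Define
$$g=\theta^2\left(g_1+\theta^{20}\chi e_1,\ \ \theta^{17}g_2\right),\qquad \kappa=\theta^{-38}.\tag{9}$$
The function $(g_1,\theta^{17}g_2)$ solves a linear equation with a matrix $F_0$ whose symmetric part is at most $-\theta^2I$. The kernel $g$ is obtained from it by scaling and by a shear $T=I+O(\theta^3)$. Hence $\dot g=Fg$ with $F=TF_0T^{-1}$, and $F+F^\top\prec0$.

Put $a=-F^{-1}g(0)$, and choose $\tau$ near $3/4$ so that
$$0\le\delta-\theta^{24}\alpha_0\Delta\le\theta^{38}.\tag{10}$$
The components of $g$ are linearly independent, so $(F,a)$ is controllable. The three blocks of $A$ have disjoint spectra. Thus (3) satisfies Assumption IV.1, and Proposition IV.1 applies with $\sigma=O(\theta^2)$.

**Proposition IV.2.** *For this system, write $U=g_1*\omega$ and $S=\chi*\omega$.*

1. *If some exposed state is recoverable, then there is a continuous $\omega$ with $|\omega|\le2+O(\theta^4)$ and*
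$$6\omega_-\le(1+O(\theta^4))\,\theta^4\|U\|^2+O(\theta^{24}),\qquad S(0)\le-\Delta+O(\theta^{14}).\tag{11}$$
2. *Every state in $\Omega$ is recoverable if there is a Lipschitz $\omega$, equal to $\theta^{38}$ on $[-1/\theta,0]$ and near $-\infty$, such that $|\omega|<2$, $S(0)\le-\Delta-\theta^{27/2}$, and*
$$6\omega\ge-(1-\theta^3)\,\theta^4\|U\|^2+\theta^{15}\quad\text{wherever }\omega\le0.\tag{12}$$

*Proof.* Let $|\omega|\le3$. Put $N=e^{-t}*|\omega|$ and $a_1=\int_0^\infty g_1$. Then $\|U\|\le\sqrt2N$, and (9) gives
$$\theta^{-4}\|X\|^2=\|U\|^2+O(\theta^{20}N+\theta^{34}),\tag{13}$$
$$\theta^{-4}a^\top X=a_1^\top U+\theta^{20}\alpha_0S+O(\theta^{20}N+\theta^{34}).\tag{14}$$

*1) Necessity.* Take $\omega$ from Proposition IV.1. Equation (13) gives the first bound in (11). It also gives $\omega_-=O(\theta^4N^2+\theta^{38})$.

Since $N(-s)\le\min(3,e^sN(0))$, we have $\int_0^\infty e^{-s}N(-s)^2ds\le6N(0)$. Consequently
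$$\int_0^\infty e^{-s}\omega_-(-s)\,ds=O(\theta^4N(0)+\theta^{38}).$$
By (8), the function
$$r(s)=a_1^\top g_1(s)=\int_0^\infty e^{-s-s'}P(s-s')\,ds'$$
lies between $e^{-s}/(5\Gamma)$ and $2e^{-s}$. Moreover $|P|\le P+O(\theta)$ and $|\omega|\le2.1$. Hence
$$\|U(0)\|^2\le2.1\,(r*|\omega|)(0)+O(\theta N(0)).$$
Using $a_1^\top U=r*|\omega|-2\,r*\omega_-$, we obtain
$$\tfrac13\|U(0)\|^2-a_1^\top U(0)\le-\frac{N(0)}{20\Gamma}+O(\theta^{38}).$$
The negative term absorbs the errors $O(\theta^{20}N)$ in (13) and (14). The terminal inequality of Proposition IV.1 and (10) then give
$$\theta^{20}\alpha_0\Delta\le-\theta^{20}\alpha_0S(0)+O(\theta^{34}),$$
which completes (11).

*2) Sufficiency.* Here $N(0)=O(\theta^{38})$. By (14),
$$-a^\top X(0)\ge\theta^{24}\alpha_0(\Delta+\theta^{27/2})-O(\theta^{38})\ge\delta+C/\kappa.$$
Equations (12) and (13) give $6\omega>-(1-C\sigma^2)\|X\|^2$. Apply Proposition IV.1. ∎

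### C. Encoding a Computation

The next lemma is a variant of the PSPACE-hardness of periodic satisfiability [22]. We need a form in which the interaction between two bits depends only on their distance.

**Lemma IV.1.** *Fix a language in PSPACE. From a word, one can compute in polynomial time positive integers $\ell$ and $k\le K$ of polynomial size, integers $J_1,\dots,J_{2K}$, and a $K$-periodic integer sequence $(h_j)$ with the following properties. Put*
$$H_j(m)=m_j\Big(h_j+\sum_{r=1}^{2K}J_rm_{j+r}\Big),\qquad j\ge0.$$
*For an absolute constant $C_1$, we have $|h_j|,|J_r|\le C_1\ell$, and:*

1. *If the word is in the language, some $0$–$1$ sequence $m$ satisfies $\big|\sum_{j<i}(H_j(m)+\ell/K)\big|\le C_1\ell$ for all $i$.*
2. *Otherwise, every $0$–$1$ sequence $m$ satisfies $\sum_{j<i}\big(H_j(m)+(\ell-2^{-k})/K\big)\ge-C_1\ell$ for all $i$.*

*Proof.* Take a deterministic polynomial-space machine that decides the language. Add a step counter large enough for its run on the given word. On acceptance, restart the machine and the counter. Give no successor to a rejecting or malformed configuration, or to one whose counter overflows. An infinite run, from any configuration, then exists exactly when the word is accepted.

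Let a *row* of $k$ bits hold a configuration, the complement of its successor, and the wires and auxiliary bits of a circuit that checks the transition. All the checks can be written as $\ell$ equations, each saying that a sum of at most three distinct bits equals $1$. Negation is $x+\bar x=1$, and $z=x\wedge y$ is expressed by
$$\bar x+z+s=1,\qquad \bar y+z+s'=1,\qquad s+s'+s''=1.$$
Consecutive rows are linked only by negation equations, between bits with different indices.

Let $\Pi_i$ be the sum of the squared residuals of the equations for row $i$ and its link to row $i+1$. If the word is accepted, all $\Pi_i$ can be zero. Otherwise, any $2^k$ consecutive values $\Pi_i$ have sum at least $1$. Indeed, if they all vanished, a row would repeat and give an infinite run.

Set $K=8k^3$. Place bit $j\in\{1,\dots,k\}$ of row $i$ at position $iK+s_j$, where $s_j=j+2kj^2<K/2$. A nonzero difference $s_j-s_{j'}$ determines $j-j'$ and $j^2-j'^2$, and hence the pair $(j,j')$. A distance below $3K/2$, other than $K$, therefore determines a pair of used positions up to a shift by whole rows.

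Expand $\Pi_i-\ell$ using $x^2=x$. Each bit in an equation contributes $-1$, and each pair contributes $2$. Collect these coefficients into $h_j$ and $J_r$, and set all other coefficients to zero. If the unused positions are empty, then $\sum_{j<iK}H_j$ differs from $\sum_{i'<i}(\Pi_{i'}-\ell)$ by at most a constant times $\ell$. A partial row contributes a term of the same size. Filling unused positions cannot lower a partial sum, since $h_j=0$ there and all $J_r\ge0$. Both claims follow. ∎

### D. Proof of Theorem IV.1

*1) The system.* Take the data of Lemma IV.1. Let $D$ be a sufficiently large constant multiple of $K+\ell$, and put
$$\theta=2^{-D},\qquad \mu=\theta^4/2.$$
The Fejér kernel
$$\Phi(t)=\left(\frac{\sin t}{D\sin(t/D)}\right)^2=\sum_{|j|<D}\frac{D-|j|}{D^2}\cos\frac{2jt}D$$
satisfies $\Phi(t)\ge D^{-2}\sin^2t$. For an integer $r$, the value $\Phi(\pi r)$ is $1$ if $D$ divides $r$, and $0$ otherwise.

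The cosine coefficients of
$$\Phi(t)-\frac\theta4\sum_{r=1}^{2K}e^{\pi r}J_r\,[\Phi(t-\pi r)+\Phi(t+\pi r)]$$
are those of $\Phi$ multiplied by factors close to $1$, so they are positive. Choose rational $\alpha_j>0$ within $\theta^4$ of their square roots, and let $\lambda_j=2j/D$. With $J_r=0$ for $r>2K$, this gives
$$P(0)=1+O(\theta^2),\qquad 4e^{-\pi r}P(\pi r)=-\theta J_r+O(\theta^2e^{-r})\quad(r\ge1).\tag{15}$$
For $r<D-2K$, this follows by interpolation. For larger $r$, it follows from $e^{-(\pi-1)r}=O(\theta^2)$.

In $g_2$, use the frequencies $2j/K$ for $1\le j\le K$. Choose a trigonometric polynomial $h$ with these frequencies, a constant term and rational coefficients of size $O(1)$, such that $h(\pi j)=h_j+O(\theta)$. Set
$$\chi(t)=\theta^2e^{-\theta^2t}\Big[\sin^2t+\frac{\mu^2}{48}\big(1+\theta h(t)\big)\Big],\qquad \Delta=\frac{\mu^3\theta}{48\pi}\cdot\frac{\ell-2^{-k-1}}K.\tag{16}$$
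Note that $\chi>0$.

The hypotheses of Section IV-B, and the estimates just stated, hold with $\Gamma=D^2e^{c_1(K+\ell)}$ for an absolute constant $c_1$. Our choice of $D$ ensures $\theta\le\Gamma^{-c_0}$. Choose $\tau$ rational in (10). The dimension is $O(D)$, and all approximations need only $O(D)$ digits. Thus $(A,b)$ is rational and is computed in polynomial time.

*2) The value of a pulse train.* Let $0\le\nu\le2+O(\theta^4)$ be a signal, extended by zero to positive times, and put $W=g_1*\nu$. Extend $\chi$ to $\mathbb R$ by (16), and define
$$\mathcal J(\nu)=\int_{\mathbb R}\chi(s)\Big[\nu(-s)-\frac\mu3\|W(-s)\|^2\Big]ds.$$
For $j\ge0$, let $I_j=[\pi j-\frac\pi2,\pi j+\frac\pi2]$ and
$$m_j=\frac1\mu\int_{I_j}\nu(-s)\,ds,\qquad q_j=\frac{48}{\mu^3}\int_{I_j}\nu(-s)\sin^2s\,ds.$$
For a given mass $m_j$, the value $q_j$ is smallest for a centred rectangular pulse of maximal height. Also $|\sin s|\ge\frac2\pi|s-\pi j|$ on $I_j$. Therefore
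$$q_j\ge m_j^3/3,\qquad\text{and}\qquad q_j\ge m_j^3-O(\theta^4)\ \text{ if } m_j\le10.\tag{17}$$
The Cauchy–Schwarz inequality then gives
$$\int_{I_j}|s-\pi j|\,\nu(-s)\,ds=O(\mu^2q_j^{2/3}).\tag{18}$$

Write $\langle f_j\rangle=\pi\theta^2\sum_{j\ge0}e^{-\pi\theta^2j}f_j$. The weights sum to $1+O(\theta^2)$. For $f\ge0$, we have $\langle f_{j+r}\rangle\le e^{\pi\theta^2r}\langle f_j\rangle$. We claim that
$$\frac{48\pi}{\mu^3}\mathcal J(\nu)=\big\langle q_j-2m_j^2+m_j+\theta H_j(m)\big\rangle+O(\theta^2)\big(1+\langle q_j\rangle\big).\tag{19}$$

By (16) and (18), the part of $\mathcal J$ that is linear in $\nu$ contributes $\langle q_j+m_j+\theta h_jm_j\rangle$, up to the stated error.

For the quadratic part, exchanging integrals gives
$$\int_{\mathbb R}\chi(t)\|W(-t)\|^2dt=\iint R(s,s')\,\nu(-s)\nu(-s')\,ds\,ds',$$
$$R(s,s')=P(s-s')\,e^{-|s-s'|}\int_0^\infty e^{-2t}\chi(\min(s,s')-t)\,dt.$$
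We have $\int_0^\infty e^{-2t}\sin^2t\,dt=1/8$. Hence, for $s\in I_j$ and $s'\in I_{j+r}$ with $r\ge0$,
$$R(s,s')=\theta^2e^{-\pi\theta^2j}e^{-\pi r}\Big[\tfrac18P(\pi r)+O\big(\theta^2+|s-\pi j|+|s'-\pi(j+r)|\big)\Big].$$
The main term contributes
$$-\Big\langle2P(0)m_j^2+4\sum_{r\ge1}e^{-\pi r}P(\pi r)\,m_jm_{j+r}\Big\rangle$$
to the left side of (19). By (17) and (18), the remainder contributes
$$O(\theta^2)\sum_{r\ge0}e^{-\pi r}\langle1+q_j+q_{j+r}\rangle.$$
Substituting (15) proves (19).

For a narrow centred pulse of maximal height, the first three terms in (19) are approximately $m_j(m_j-1)^2$. This is what makes the pulses behave as bits.

*3) Words outside the language.* Suppose that an exposed state is recoverable. Take $\omega$ from Proposition IV.2, and let $\nu=\omega_+$.

Convolution with $g_1$ is bounded in the norm $\|f\|_*^2=\int_0^\infty\theta^2e^{-\theta^2s}\|f(-s)\|^2ds$. Since $U$ is bounded, (11) gives $\omega_-=O(\theta^4\|U\|+\theta^{24})$. From $U-W=-g_1*\omega_-$, we obtain
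$$\|U-W\|_*=O(\theta^4\|W\|_*+\theta^{24}).$$
For $s\in I_j$, we have $\|W(-s)\|=O\big(\mu\sum_{r\ge0}e^{-\pi r}m_{j+r}\big)$. Thus $\|W\|_*^2=O(\mu^2)(1+\langle q_j\rangle)$. Using (11), $\theta^4/6=\mu/3$ and $\chi>0$, we conclude that
$$S(0)\ge\mathcal J(\nu)-O(\theta^4\mu^3)(1+\langle q_j\rangle).\tag{20}$$

Let $\bar m_j\in\{0,1\}$ be nearest to $m_j$, and put $d_j=|m_j-\bar m_j|$. Then
$$(1-O(\theta^2))\,q_j-2m_j^2+m_j\ge\tfrac12d_j^2-O(\theta^2).$$
For $m_j\le10$, this follows from (17) and $m_j(m_j-1)^2\ge d_j^2/2$. For $m_j>10$, it follows from $q_j\ge m_j^3/3$.

Rounding changes the interaction term by at most
$$\theta\,\big|\langle H_j(m)-H_j(\bar m)\rangle\big|\le O(\theta)\langle d_j+d_j^2\rangle\le\tfrac12\langle d_j^2\rangle+O(\theta^2).$$
Combine these bounds with (19) and (20). Lemma IV.1 and summation by parts give
$$\frac{48\pi}{\mu^3}S(0)\ge\theta\langle H_j(\bar m)\rangle-O(\theta^2)\ge-\theta\,\frac{\ell-2^{-k}}K-O(\theta^2).$$
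By (16), $S(0)\ge-\Delta+\theta^{27/2}$, which contradicts (11). So no exposed state is recoverable, and statement 2 of the theorem follows.

*4) Words in the language.* Take the sequence from Lemma IV.1, and set it to zero outside $\theta^{-1}\le j\le\theta^{-3}$. The discarded indices have total weight $O(\theta)$, so
$$\langle H_j(m)\rangle=-\ell/K+O(\theta).$$
At each time $-\pi j$ with $m_j=1$, place a centred trapezoidal pulse of mass $\mu$ and height $2-\theta^4$. Make its sides steep enough that $q_j=1+O(\theta^2)$. Let $\nu$ be the sum of these pulses, and define
$$\omega=\theta^{38}+\nu-\Big(\frac\mu3\|W\|^2-\theta^{14}\Big)_+.$$

This signal is Lipschitz and satisfies $|\omega|<2$. It equals $\theta^{38}$ before the first pulse. It also equals $\theta^{38}$ on $[-1/\theta,0]$, where $W=O(e^{-2/\theta})$.

We have $W=O(\theta^4)$, so $U=W+O(\theta^{12})$. Consequently, wherever $\omega\le0$,
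$$6\omega\ge-\theta^4\|W\|^2+6\theta^{14}=-(1-\theta^3)\theta^4\|U\|^2+6\theta^{14}+O(\theta^{15}).$$
This proves (12). Finally, (19) gives
$$S(0)=\mathcal J(\nu)+O(\theta^{14})=-\frac{\mu^3\theta}{48\pi}\cdot\frac\ell K+O(\theta^{14})\le-\Delta-\theta^{27/2}.$$
By Proposition IV.2, every state in $\Omega$ is recoverable. Lemma II.1 gives statement 1. ∎

## V. Illustrative examples

### A. Planar System with Two Unsafe Sets

Take the discs (2) and
$$\dot x_1=u,\qquad \dot x_2=x_2+\tau u,\qquad \tau>0.$$
Assumption IV.1 holds for every $\tau$. However, the system is safely stabilizable exactly when $\tau>3/4$.

To see this, let $w=x_1-x_2/\tau$. The level sets of $w$ are the lines parallel to $b$, and $\dot w=w-x_1$ for every input. The line $w=1$ passes through $e_1\in\partial\mathcal O_+$. Its distance from the centre of $\mathcal O_-$ is $5\tau/\sqrt{1+\tau^2}$, which exceeds $3$ exactly when $\tau>3/4$.

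If $\tau>3/4$, the equilibria just to the left of $e_1$ are exposed and recoverable. All states in $\Omega$ are then recoverable, as at the end of the proof of Proposition IV.1.

If $\tau\le3/4$, consider the blocked states with $|w|<1$. They form a neighbourhood of the origin bounded by the two discs and by two segments on the lines $w=\pm1$. On the first segment $x_1<1$, so $\dot w>0$. On the second, $\dot w<0$. No safe trajectory can enter this neighbourhood from outside.

The systems of Section IV lie close to the critical value $\tau=3/4$, and the added filter decides the outcome.

### B. Seven-Dimensional Systems with No Complete Template

An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it by a first-order formula is a finite union of points and intervals. The real field with the exponential function is o-minimal [23].

A *template* in dimension $n$ is a set of triples $(A,b,\vartheta)$ definable in such a structure, where $\vartheta$ has a fixed finite dimension. Membership means that the design parameters $\vartheta$ pass the template's test for the system $(A,b)$. The template is *sound* if membership implies that $8e_1$ is recoverable. This is weaker than implying safe stabilizability.

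For instance, $\vartheta$ may describe a function built by max and min from boundedly many polynomials of bounded degree, as in [1]. It may also describe a neural network of fixed architecture with ReLU, tanh or softplus activations. Positivity, properness, and pointwise decrease conditions using gradients, Clarke gradients or Dini derivatives are all first-order tests.

**Theorem V.1.** *Let $n=7$ and let the unsafe set be (2). For every sound template, there is a safely stabilizable system satisfying Assumption IV.1 for which no parameter $\vartheta$ passes the test.*

*Proof.* Fix $\lambda>1$ and $\Delta>0$. In Section IV-B, take the scalar kernel $g_1(t)=e^{-t}$, so that $P\equiv1$. Let $g_2$ have the four components with frequencies $\lambda\pm1$, and set
$$\chi(t)=\theta^2e^{-\theta^2t}\sin t\,\sin\lambda t.$$
Choose $\tau$ so that $\delta=\theta^{24}\Delta$. The resulting system has dimension seven and depends semialgebraically on $(\theta,\lambda,\Delta)$.

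Let $M(\lambda)$ be the mean value of $|\sin t\,\sin\lambda t|$. The product itself has mean zero, so $2\int_0^\infty\chi_-\to M(\lambda)$ as $\theta\to0$.

The signal in part 1 of Proposition IV.2 has $-O(\theta^4)\le\omega\le2+O(\theta^4)$, and hence $S(0)\ge-M(\lambda)-o(1)$. Thus, if $\Delta>M(\lambda)$, the state $8e_1$ is not recoverable for small $\theta$.

If $\Delta<M(\lambda)$, choose a Lipschitz $\omega$ with values in $(0,2)$ that equals $\theta^{38}$ on $[-1/\theta,0]$ and near $-\infty$. Elsewhere, let it approximate $2$ where $\chi(-t)<0$ and $0$ where $\chi(-t)\ge0$. We can achieve $S(0)=-M(\lambda)+o(1)$, and (12) is vacuous. The system is then safely stabilizable for small $\theta$.

Suppose that a sound template covered all these safely stabilizable systems. Then $M(\lambda)$ would be the supremum of those $\Delta$ for which, for all small $\theta$, some $\vartheta$ passes the test. The function $M$ would therefore be definable.

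The uniformly convergent series
$$|\sin t|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2jt}{4j^2-1}$$
gives
$$M(\lambda)=\frac4{\pi^2}+\frac8{\pi^2}\sum_{\substack{i,j\ge1\\ i=\lambda j}}\frac1{(4i^2-1)(4j^2-1)}.$$
Hence $\{\lambda>1:M(\lambda)>4/\pi^2\}$ is the set of rational numbers greater than $1$. This contradicts o-minimality. ∎

## VI. Conclusions

For controllable single-input linear systems with at least two states, one unsafe ball never prevents safe stabilization. With two fixed balls, deciding whether it is possible is PSPACE-hard, even when a quadratic CLF and valid quadratic barriers are available. In dimension seven, no sound o-minimal template covers all solvable cases. Design methods of bounded complexity must therefore be conservative or rely on further assumptions about the system.

We have not shown that the exact problem is decidable. Its complexity for systems with polynomially bounded data and margins also remains to be determined.
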